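# A Short Proof of Logarithmic Regret for Certainty Equivalence in Degenerate LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameters that cannot be learned under optimal feedback need not be an obstacle to adaptive control, provided that they leave the optimal gain unchanged. Under this condition, called controller identifiability, Vignola, Zeilinger and Lee (2026) proved that a certainty-equivalence algorithm has $O(\log^2T)$ expected regret in linear quadratic control with a possibly singular input penalty. We give a short, self-contained proof for the same algorithm, assumptions and prior information, and it yields the stronger bound $O(\log T)$. The least-squares normal equations bound each gain error by a noise term plus a small multiple of the average of the earlier gain errors. Hardy's inequality absorbs that average. The proof needs no Riccati perturbation theory, small-ball estimates, elliptical potential or induction over epochs.

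## 1. Introduction

An adaptive controller chooses the data from which it learns. In the linear–quadratic regulator (LQR), playing the optimal gain $K_\star$ reveals the matrix $A_\star+B_\star K_\star$ and nothing else about the dynamics. A *certainty-equivalence* (CE) learner, which acts as if its current estimate were correct, therefore learns some parameter directions very slowly. *Controller identifiability* (CI) says that these directions do not matter for the optimal gain.

Vignola et al. (2026, Theorem 4) showed that, under CI, CE with a short warm-up has $O(\log^2T)$ expected regret, even if the input penalty is singular. Their proof bounds the cumulative prediction error and converts it into control cost. In this work, we bound the gain errors directly. This shortens the argument and removes one logarithm.

### 1.1 Related Work

**Logarithmic regret with identifiable parameters.** Cassel et al. (2020) obtained $O(\log^2T)$ expected regret when $B_\star$ is known, or when $A_\star$ is known and $K_\star$ is nondegenerate. The warm-up and fallback in the algorithm below go back to their design. Jedra and Proutiere (2022) reached $O(\log T)$ in both settings. From them we take the idea of bounding a Gram matrix from below by the Gram matrix of the noise minus a self-normalized term.

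**Controller identifiability.** Liu (2026a) introduced CI for positive definite input penalties. In that case he proved that the gain error is controlled by the closed-loop error (his Theorem 2). He also observed that invisible directions bias the regression only in proportion to the gain error (his Eq. (19)). We use both ideas. His $O(\log T)$ guarantees concern a different algorithm, which is given a nearby nominal model. Vignola et al. (2026) allowed singular penalties and dispensed with the nominal model. Theirs is the only earlier proof of the theorem that we know of, and our Lemmas 5 and 6 reprove the parts of their Lemmas 12 and 13 that we need.

**Self-tuning regulation.** Asymptotic logarithmic laws for least-squares minimum variance control were established by Guo (1995). In that setting, Liu (2026b) showed that the coefficient ratios defining the controller are learned much faster than the full parameter. Our analysis exploits the same separation in finite time.

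### 1.2 Contributions

We reprove the upper bound of Vignola et al. (2026) and improve it to $O(\log T)$. Specifically:

- In Section 3, we show that the expected regret is at most a constant times the length of the warm-up. The constant is polynomial in the bounds supplied to the learner.
- In Appendices A and B, we derive the sensitivity of the CE gain from one quadratic inequality, based on the cost-difference identity of Fazel et al. (2018).
- In Appendix C, we sum the gain errors using the normal equations and Hardy's inequality.

We cite three general inequalities without proof, all stated in Appendix A.3. No result about LQR is assumed.

## 2. Problem Setting

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$.

### 2.1 Degenerate LQR

**Dynamics and model class.** The state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^m$ form a column vector $z_t=(x_t,u_t)\in\mathbb R^d$, where $d=n+m$. The system is
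$$x_{t+1}=\Theta_\star z_t+w_t,\qquad \Theta_\star=[A_\star\ B_\star],\qquad x_1=0,$$
with independent $w_t\sim\mathcal N(0,\sigma^2I_n)$. The learner knows $\sigma>0$ and an affine space $\mathcal C$ containing $\Theta_\star$. Its space of directions is $\mathcal V=\mathcal C-\Theta_\star$, and we split each $\Delta\in\mathcal V$ as $[\Delta_A\ \Delta_B]$.

**Cost and optimal controller.** Round $t$ costs $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, where $Q\succ0$ and $R\succeq0$ are known. Let $J_\Theta(K)$ be the long-run average expected cost of $u_t=Kx_t$ in the model $\Theta=[A\ B]$, and let $J=J_{\Theta_\star}$.

**Assumption 1.** The pair $(A_\star,B_\star)$ is stabilizable, and $\ker R\cap\ker B_\star=\{0\}$.

For any model with these two properties, $J_\Theta$ has a unique minimizer $K(\Theta)$, the *CE gain* (Lemma 3). It is determined by the stabilizing solution $P\succ0$ of the Riccati equation
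$$P=Q+A^\top PA-K^\top SK,\qquad S=R+B^\top PB\succ0,\qquad K=-S^{-1}B^\top PA.\tag{1}$$
For the true model we write $P_\star,S_\star,K_\star$, and set $L_\star=A_\star+B_\star K_\star$ and $J_\star=J(K_\star)$.

**Regret.** Performance is measured by the expectation of $R_T=\sum_{t=1}^T(c_t-J_\star)$.

### 2.2 Controller Identifiability

Put $\Gamma=\begin{bmatrix}I\\K_\star\end{bmatrix}$. A model error $\Delta$ changes the closed loop under $K_\star$ by $\Delta\Gamma$. In orthonormal coordinates on $\mathcal V$, let $\mathcal I_\star$ be the Fisher information of one stationary transition under $K_\star$. Let $\mathcal H_\star$ be the Hessian of $\Theta\mapsto J(K(\Theta))$ at $\Theta_\star$.

**Definition 1** (Liu, 2026a; in the form of Vignola et al., 2026)**.** CI holds if $\ker\mathcal I_\star\subseteq\ker\mathcal H_\star$.

Call $U\in\mathcal V$ *invisible* if $U\Gamma=0$. The transition law under $K_\star$ is constant along such a direction, so $U\in\ker\mathcal I_\star$. Since $\Theta_\star$ minimizes $J(K(\Theta))$, CI and Taylor's formula give
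$$J\bigl(K(\Theta_\star+hU)\bigr)-J_\star=o(h^2)\quad\text{as }h\to0,\qquad\text{for every invisible }U.\tag{2}$$

## 3. Main Result

### 3.1 Algorithm

The prior information is that of Vignola et al. (2026). It consists of a stabilizing gain $K_0$ and positive constants such that
$$Q\succeq\alpha_0I,\quad \|Q\|,\|R\|\le\alpha_1,\quad \|A_\star\|,\|B_\star\|\le\vartheta,\quad J_\star\le\nu,\quad J(K_0)\le\nu_0,\quad S_\star\succeq s_-I.$$
It also includes a lower bound $\mu_->0$ on the nonzero singular values of the map $\Delta\mapsto\Delta\Gamma$ on $\mathcal V$. If this map is zero, take $\mu_-=1$.

The *visible component* $H$ of $\Delta\in\mathcal V$ is its projection onto the orthogonal complement, within $\mathcal V$, of the invisible directions. It satisfies
$$H\Gamma=\Delta\Gamma,\qquad \|H\|_F\le\|\Delta\Gamma\|_F/\mu_-.\tag{3}$$

The learner estimates the model by constrained ridge regression:
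$$\hat\Theta_t=\arg\min_{\Theta\in\mathcal C}\ \sum_{s<t}\|x_{s+1}-\Theta z_s\|^2+\lambda\|\Theta\|_F^2.\tag{4}$$
For an integer $\tau_0$, divide the rounds into blocks
$$\mathcal T_j=\{1\le t\le T:\ j\tau_0\le t<(j+1)\tau_0\},\qquad 0\le j\le N=\lfloor T/\tau_0\rfloor.$$

> **Algorithm 1** (Vignola et al., 2026), with parameters $\tau_0,x_b,\kappa,\lambda$.
>
> 1. *Warm-up.* For $t\in\mathcal T_0$, play $u_t=K_0x_t+\eta_t$ with independent $\eta_t\sim\mathcal N(0,\sigma^2I_m)$.
> 2. *Epochs.* For $j=1,\dots,N$ and $t\in\mathcal T_j$, play $u_t=\hat K_jx_t$, where $\hat K_j=K(\hat\Theta_{j\tau_0})$.
> 3. *Fallback.* Before each input in step 2, check that (1) has a positive definite stabilizing solution for $\hat\Theta_{j\tau_0}$, that $\|\hat K_j\|\le\kappa$, and that $\|x_t\|^2\le x_b$. From the first failed check onward, play $u_t=K_0x_t$.

### 3.2 Regret Guarantee

Set $\bar k=\vartheta\sqrt{\nu/(\sigma^2s_-)}$ and fix any $\kappa\ge\bar k+1$. Collect the quantities known to the learner in
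$$\Lambda=\max\{2,\ d,\ \sigma,\ \sigma^{-1},\ \alpha_0^{-1},\ \alpha_1,\ \vartheta,\ \nu,\ \nu_0,\ \|K_0\|,\ s_-^{-1},\ \mu_-^{-1},\ \kappa\}.$$

**Theorem 2.** *There is an absolute constant $c$ for which the following holds with $C_0=\Lambda^c$. Suppose that Assumption 1 and CI hold. For any $T\ge1$, run Algorithm 1 with*
$$\lambda\ge\sigma^2,\qquad x_b\ge C_0\log(5T),\qquad \tau_0\ge C_0(x_b+\lambda).\tag{5}$$
*Then $\mathbb E[R_T]\le C_0\tau_0$. In particular, take*
$$\tau_0=\lceil C_\tau\log(5T)\rceil,\qquad x_b=C_x\log(5T),\qquad \lambda=C_\lambda\log(5T),$$
*with any $C_\lambda\ge\sigma^2$, $C_x\ge C_0$ and $C_\tau\ge C_0(C_x+C_\lambda)$. Then, with $C=C_0(C_\tau+1)$,*
$$\mathbb E[R_T]\le C\log(5T)\le C\log^2(5T)\qquad\text{for every }T\ge1.$$

**Proof sketch.** The complete proof is in Appendices A–C. With high probability, the warm-up keeps every estimate within a small constant distance $\varepsilon$ of $\Theta_\star$, and no fallback occurs. By CI, the gain error $k_j=\|\hat K_j-K_\star\|_F$ is controlled by the visible component of the estimation error. Testing the normal equations against that component gives, up to constants,
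$$k_j\ \lesssim\ \frac{\|M_{j\tau_0}\|_F}{j\tau_0}+\frac1j+\varepsilon\,\frac{k_0+\dots+k_{j-1}}{j}.$$
Here $M$ is a noise martingale, and $k_0=1$ accounts for the warm-up. We square and sum over $j$, and Hardy's inequality moves the last term to the left-hand side. The martingale has second moment of order $j\tau_0$, so the regret, of order $\tau_0\sum_jk_j^2$, has expectation $O(\tau_0+\sum_j1/j)$.

**Comparison with the earlier proof.** The steps correspond as follows.

| Step | Vignola et al. (2026) | This paper |
|---|---|---|
| Gain sensitivity | Riccati fixed point, implicit differentiation, derivative bounds | The inequality $J_\Theta(K(\Theta))\le J_\Theta(K_\star)$ |
| No fallback | Strong stability, dwell times, induction over epochs | A common Lyapunov function and a pathwise state bound |
| Excitation | Small-ball and net arguments in every epoch | A Gaussian matrix bound and the self-normalized bound already used for estimation |
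| Summing the errors | Prediction errors and an episodic elliptical potential | Normal equations and Hardy's inequality |
| Failure event | Separate expectations before, at and after fallback | The same pathwise bound and Cauchy–Schwarz |

**Tuning constants.** As in the original theorem, $\kappa,C_\tau,C_x,C_\lambda$ depend only on the supplied bounds. Their numerical values are the ones this proof requires, and are not those of Vignola et al. (2026, Remark 15). We track constants as powers of $\Lambda$ and do not evaluate the exponent $c$.

**Minimum variance control.** CI enters the proof only through the identity $U_B^\top P_\star L_\star=0$ of Lemma 5. If $R=0$, then (1) gives $B_\star^\top P_\star L_\star=0$, so the identity holds whenever $\operatorname{range}(U_B)\subseteq\operatorname{range}(B_\star)$. Hence the known-range setting of Vignola et al. (2026, Corollary 6) also has $O(\log T)$ expected regret.

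## 4. Conclusion

Under CI, the invisible parameters need only be estimated to a fixed accuracy. Their effect on the gain is then a small multiple of an average of past gain errors, and averaging is a bounded operator on square-summable sequences. As a result, the regret of the whole run is at most a constant times the length of the warm-up. The algorithm still needs to know $T$, and we have not addressed that requirement.

## Appendix A. Technical Lemmas

We write $a\lesssim b$ if $a\le\Lambda^{c'}b$ for an absolute constant $c'$. In the appendices, $C$ denotes a factor of the form $\Lambda^{c'}$, which may change between occurrences. These factors never depend on $C_0$, $T$, $\tau_0$, $x_b$ or $\lambda$.

### A.1 The Cost-Difference Identity

To a model $\Theta=[A\ B]$ and a gain $K$ with $L=A+BK$ Schur stable, attach the matrices
$$P=\sum_{i\ge0}(L^i)^\top(Q+K^\top RK)L^i,\qquad \Sigma=\sigma^2\sum_{i\ge0}L^i(L^i)^\top,$$
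$$S=R+B^\top PB,\qquad G=RK+B^\top PL.$$
Then $P\succeq Q$, the stationary state covariance is $\Sigma\succeq\sigma^2I$, and
$$P=Q+K^\top RK+L^\top PL,\qquad J_\Theta(K)=\sigma^2\operatorname{Tr}P\ge\alpha_0\operatorname{Tr}\Sigma.\tag{6}$$
Substituting $u=Kx+\delta$ and using (6) gives
$$x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)-x^\top Px=2\delta^\top Gx+\delta^\top S\delta.\tag{7}$$
Let $K+D$ be another stabilizing gain, with stationary covariance $\Sigma'$. Averaging (7) under its stationary law gives the identity of Fazel et al. (2018):
$$J_\Theta(K+D)-J_\Theta(K)=\operatorname{Tr}\bigl[\Sigma'(2D^\top G+D^\top SD)\bigr].\tag{8}$$
Letting $D\to0$ shows that $\nabla J_\Theta(K)=2G\Sigma$. We use this to prove a classical fact.

**Lemma 3.** *If $\Theta$ satisfies the conditions of Assumption 1, then $J_\Theta$ has a unique minimizer. The minimizer is stabilizing, has $G=0$, and solves (1) together with its matrix $P$. Moreover, $\|P_\star\|\le\nu/\sigma^2$ and $\|K_\star\|\le\bar k$.*

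**Proof.** For every $K$, stabilizing or not,
$$J_\Theta(K)=\sigma^2\sum_{i\ge0}\operatorname{Tr}\bigl[(L^i)^\top(Q+K^\top RK)L^i\bigr].$$
The terms are nonnegative and continuous, so $J_\Theta$ is lower semicontinuous. Since $Q\succ0$, it is finite exactly at the stabilizing gains. The first two terms tend to infinity as $\|K\|\to\infty$, because $R+B^\top QB\succ0$. Hence a stabilizing minimizer exists.

The gradient vanishes there, so $0=G=SK+B^\top PA$. The kernel condition gives $S\succ0$, so (6) becomes (1), and (8) gives uniqueness. Conversely, any stabilizing solution of (1) satisfies (6) with $G=0$, and so equals this one by (8).

Finally, (6) bounds $\|P_\star\|$, and (1) gives $s_-K_\star^\top K_\star\preceq K_\star^\top S_\star K_\star\preceq A_\star^\top P_\star A_\star$. ∎

### A.2 Matrix Products

Let $L_0=A_\star+B_\star K_0$. The next lemma is the standard common Lyapunov function argument; see, for example, Simchowitz and Foster (2020).

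**Lemma 4.** *There are $\rho\in[\frac12,1)$ and $r>0$, with $(1-\rho)^{-1}\lesssim1$ and $r^{-1}\lesssim1$, such that the following holds. If $L\in\{L_0,L_\star\}$ and $\|F_i-L\|\le r$ for $1\le i\le k$, then $\|F_k\cdots F_1\|\lesssim\rho^k$.*

**Proof.** Put $p=\max\{\nu,\nu_0\}/\sigma^2$ and $\gamma=\alpha_0/(4p)$. By (6), the matrix $P$ attached to $L$ satisfies $\alpha_0I\preceq P\preceq pI$ and $L^\top PL\preceq(1-4\gamma)P$. In the norm $(x^\top Px)^{1/2}$, the matrix $L$ therefore has operator norm at most $1-2\gamma$. With $r=\gamma\sqrt{\alpha_0/p}$, each $F_i$ has operator norm at most $\rho=1-\gamma$. Returning to the Euclidean norm multiplies the bound on the product by $\sqrt{p/\alpha_0}$. ∎

### A.3 Standard Inequalities

**Hardy's inequality** (Hardy et al., 1952, Theorem 326). For nonnegative $k_0,\dots,k_{N-1}$,
$$\sum_{j=1}^N\Bigl(\frac1j\sum_{i<j}k_i\Bigr)^2\le4\sum_{i<N}k_i^2.$$

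**Gaussian singular values** (Vershynin, 2012, Corollary 5.35). Let $\xi_1,\dots,\xi_k$ be independent $\mathcal N(0,\sigma^2I_d)$ vectors, and let $b\ge0$. With probability at least $1-2e^{-b^2/2}$, every unit vector $v$ satisfies
$$\Bigl|\Bigl(\sum_{s\le k}(v^\top\xi_s)^2\Bigr)^{1/2}-\sigma\sqrt k\Bigr|\le\sigma(\sqrt d+b).$$

**Self-normalized bound** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $z_s\in\mathbb R^d$ and $\zeta_s\in\mathbb R$ be adapted to a filtration $(\mathcal F_s)$, with $\zeta_{s+1}\sim\mathcal N(0,\sigma^2)$ conditionally on $\mathcal F_s$. Let $\lambda>0$, $q\in(0,1)$ and $V_t=\lambda I+\sum_{s<t}z_sz_s^\top$. With probability at least $1-q$, for all $t$,
$$\Bigl\|V_t^{-1/2}\sum_{s<t}\zeta_{s+1}z_s\Bigr\|^2\le\sigma^2\bigl(\log\det(V_t/\lambda)+2\log(1/q)\bigr).$$

## Appendix B. Controller Identifiability

From here on, Assumption 1 and CI are in force. We first turn CI into an algebraic identity.

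**Lemma 5.** *Every invisible $U$ satisfies $U_B^\top P_\star L_\star=0$.*

**Proof.** In the model $\Theta_\star+hU$, the gain $K_\star$ still has closed loop $L_\star$. Its matrices $P_\star$ and $\Sigma_\star\succ0$ are therefore unchanged, while $G=hU_B^\top P_\star L_\star$.

For small $h$, this model satisfies Assumption 1. Let $K_h$ be its CE gain. By (8) on the true system and by (2),
$$\sigma^2s_-\|K_h-K_\star\|_F^2\le J(K_h)-J_\star=o(h^2).$$
The gradient $g(h,K)=\nabla J_{\Theta_\star+hU}(K)$ is smooth near $(0,K_\star)$, because $P$ and $\Sigma$ solve nonsingular linear Lyapunov equations. Since $g(h,K_h)=0$,
$$2hU_B^\top P_\star L_\star\Sigma_\star=g(h,K_\star)-g(h,K_h)=O(\|K_h-K_\star\|)=o(h).$$
Divide by $h$ and let $h\to0$. ∎

The identity shows that, in any nearby model, the gradient at $K_\star$ is of the order of the closed-loop error. The minimizer must then be equally close to $K_\star$.

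**Lemma 6.** *There is $\varepsilon_0>0$ with $\varepsilon_0^{-1}\lesssim1$ such that, if $\Delta\in\mathcal V$ and $\|\Delta\|_F\le\varepsilon_0$, then $\Theta=\Theta_\star+\Delta$ satisfies the conditions of Assumption 1 and*
$$\|K(\Theta)-K_\star\|_F\lesssim\|\Delta\Gamma\|_F.$$

**Proof.** Put $E=\Delta\Gamma$ and take $\varepsilon_0$ small enough that $\|E\|\le r$. By Lemma 4, $K_\star$ stabilizes $\Theta$, with closed loop $L=L_\star+E$. Let $P,S,G$ be the matrices attached to $(\Theta,K_\star)$. Subtracting the two Lyapunov equations (6) gives
$$P-P_\star=\sum_{i\ge0}(L^i)^\top\bigl(L^\top P_\star L-L_\star^\top P_\star L_\star\bigr)L^i.$$
By Lemma 4, $\|P-P_\star\|\lesssim\|E\|$, and hence $\|S-S_\star\|\lesssim\|\Delta\|$. For small enough $\varepsilon_0$ we get $S\succeq\frac12s_-I$, which also implies $\ker R\cap\ker B=\{0\}$.

Let $H$ be the visible component of $\Delta$. Using $RK_\star+B_\star^\top P_\star L_\star=0$, and Lemma 5 with $U=\Delta-H$, we find
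$$G=B^\top(PL-P_\star L_\star)+H_B^\top P_\star L_\star.$$
Thus $\|G\|_F\lesssim\|E\|_F$ by (3).

Now let $D=K(\Theta)-K_\star$. Optimality of $K(\Theta)$ and (8) give
$$0\ \ge\ J_\Theta(K_\star+D)-J_\Theta(K_\star)\ \ge\ \tfrac12\sigma^2s_-\|D\|_F^2-2\|\Sigma'\|\,\|D\|_F\|G\|_F.$$
By (6), $\alpha_0\|\Sigma'\|\le J_\Theta(K_\star+D)\le J_\Theta(K_\star)=\sigma^2\operatorname{Tr}P\lesssim1$. Therefore $\|D\|_F\lesssim\|G\|_F\lesssim\|E\|_F$. ∎

## Appendix C. Proof of the Regret Upper Bound

Put $\ell=\log(5T)$ and assume (5). At finitely many points we require $C_0\ge3$ to exceed a fixed power of $\Lambda$, and these requirements determine $c$. Note that $1\le\ell\le x_b\le\tau_0$ and $\lambda\le\tau_0$.

Introduce independent dummy Gaussians $w_0$ and $\eta_t$ for $t\ge\tau_0$, so that the vectors $\xi_t=(w_{t-1},\eta_t)$, $t\ge1$, are i.i.d. $\mathcal N(0,\sigma^2I_d)$. The vector $z_t$ is a function of $\xi_1,\dots,\xi_t$. Define
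$$W_t=\sum_{s=1}^t\rho^{t-s}\|\xi_s\|,\qquad M_t=\sum_{s<t}\xi_{s+1}z_s^\top,\qquad V_t=\lambda I+\sum_{s<t}z_sz_s^\top,\qquad X_t=\sum_{s<t}x_sx_s^\top.$$
Let $M_t^w=\sum_{s<t}w_sz_s^\top$ denote the first $n$ rows of $M_t$. The error $\Delta_t=\hat\Theta_t-\Theta_\star\in\mathcal V$ is defined on every path, whether or not a fallback occurs. The normal equations of (4) read
$$\langle\Delta_tV_t,H\rangle=\langle M_t^w-\lambda\Theta_\star,H\rangle\qquad\text{for all }H\in\mathcal V.\tag{9}$$
We will use (9) twice, first with $H=\Delta_t$ and then with the visible component of $\Delta_t$.

**Lemma 7.** *For every $t\le T$:*

1. *On every path, $\|z_t\|\lesssim\sqrt{x_b}+W_t$.*
2. *If all gains played in the rounds $\tau_0\le s<t$ (possibly none) are within $r/\vartheta$ of $K_\star$, then $\|z_t\|\lesssim W_t$.*

**Proof.** Every gain played has norm at most $\Lambda$, so $\|z_t\|\lesssim\|x_t\|+W_t$, and it suffices to bound $x_t$. Suppose that the closed-loop matrices in the rounds $a\le s<t$ all equal $L_0$, or are all within $r$ of $L_\star$. The disturbance in round $s$ is $w_s$, plus $B_\star\eta_s$ during the warm-up. Unrolling the dynamics with Lemma 4 gives
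$$\|x_t\|\lesssim\rho^{t-a}\|x_a\|+W_t.\tag{10}$$
Also $\rho^{t-a}W_a\le W_t$. Applying (10) with $a=1$ for $t\le\tau_0$, and then with $a=\tau_0$, proves claim 2.

Claim 1 holds during the warm-up by claim 2. It holds in later rounds before the fallback because $\|x_t\|^2\le x_b$. If the fallback starts in round $a$, then $\|x_a\|\lesssim\|z_{a-1}\|+\|\xi_a\|\lesssim\sqrt{x_b}+W_a$, and (10) covers all $t\ge a$. ∎

**Lemma 8.** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le T^{-2}$ on which, for every interval $\mathcal T\subseteq\{1,\dots,T\}$ and every $t\le T$,*
$$\sum_{s\in\mathcal T}W_s^2\lesssim|\mathcal T|+\ell,\qquad \sum_{s\in\mathcal T}\xi_s\xi_s^\top\succeq\bigl(\tfrac12\sigma^2|\mathcal T|-C\ell\bigr)I,\qquad \|M_tV_t^{-1/2}\|_F^2\lesssim x_b.\tag{11}$$

**Proof.** Apply the Gaussian bound with $b=\sqrt{8\ell}$ to each of the at most $T^2$ intervals. Apply the self-normalized bound with $q=1/(2dT^2)$ to each coordinate of $\xi$. Let $\mathcal E$ be the event that all these bounds hold. Then $\mathbb P(\mathcal E^c)\le2T^2(5T)^{-4}+\frac12T^{-2}\le T^{-2}$.

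Squaring the Gaussian bound gives the second claim, and also $\sum_{s\in\mathcal T}\|\xi_s\|^2\lesssim|\mathcal T|+\ell$. With $\xi_s=0$ for $s\le0$, the triangle inequality gives the first claim:
$$\Bigl(\sum_{s\in\mathcal T}W_s^2\Bigr)^{1/2}\le\sum_{i\ge0}\rho^i\Bigl(\sum_{s\in\mathcal T}\|\xi_{s-i}\|^2\Bigr)^{1/2}\lesssim\sqrt{|\mathcal T|+\ell}.$$
In particular $W_s^2\lesssim\ell$, so Lemma 7(1) gives $\|z_s\|^2\lesssim x_b$. Since $\lambda\ge\sigma^2$,
$$\log\det(V_t/\lambda)\le d\log(1+CTx_b)\lesssim x_b.$$
Summing the self-normalized bounds over the $d$ coordinates proves the third claim. ∎

**Lemma 9.** *On $\mathcal E$, no fallback occurs, and $\sum_{s\in\mathcal T}\|z_s\|^2\lesssim|\mathcal T|+\ell$ for every interval $\mathcal T\subseteq\{1,\dots,T\}$. Moreover, for $\tau_0\le t\le T$,*
$$X_t\succeq\tfrac14\sigma^2t\,I,\qquad \|\Delta_t\|_F^2\lesssim1/C_0.$$

**Proof.** *Excitation.* This step follows Jedra and Proutiere (2022). Let $y_s=(x_s,\eta_s)$. For a unit vector $v=(v_x,v_\eta)$, put $a=\Theta_\star^\top v_x$, so that $v^\top y_{s+1}=a^\top z_s+v^\top\xi_{s+1}$. Then
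$$\sum_{s=2}^{t-1}(v^\top y_s)^2=\sum_{s=2}^{t-1}(v^\top\xi_s)^2+\bigl(2v^\top M_{t-1}a+a^\top V_{t-1}a\bigr)-\lambda\|a\|^2.$$
Completing the square shows that the bracket is at least $-\|M_{t-1}V_{t-1}^{-1/2}\|_F^2$. By (11) and (5), for large $C_0$ and $\tau_0\le t\le T$,
$$\sum_{s<t}y_sy_s^\top\succeq\bigl(\tfrac12\sigma^2t-C(x_b+\lambda)\bigr)I\succeq\tfrac14\sigma^2t\,I.$$
The upper-left block of this inequality is the bound on $X_t$. During the warm-up, $z_s=\begin{bmatrix}I&0\\K_0&I\end{bmatrix}y_s$, and the inverse of this matrix has norm at most $1+\|K_0\|$. Hence $V_t\succeq V_{\tau_0}\succeq(\tau_0/C)I$.

*Estimation.* Take $H=\Delta_t$ in (9). Cauchy–Schwarz and $V_t\succeq\lambda I$ give
$$\|\Delta_tV_t^{1/2}\|_F\le\|M_tV_t^{-1/2}\|_F+\sqrt\lambda\,\|\Theta_\star\|_F.$$
Therefore $\|\Delta_t\|_F^2\lesssim(x_b+\lambda)/\tau_0\le1/C_0$.

*No fallback.* For large $C_0$, Lemma 6 applies to every $\hat\Theta_{j\tau_0}$ and gives $\|\hat K_j-K_\star\|\le\min\{1,r/\vartheta\}$. By Lemma 3 and $\kappa\ge\bar k+1$, the Riccati and gain checks always pass. A fallback starting in round $t$ would thus require $\|x_t\|^2>x_b\ge C_0\ell$. But Lemma 7(2) gives $\|x_t\|^2\lesssim W_t^2\lesssim\ell$ in that round, a contradiction for large $C_0$.

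So Lemma 7(2) applies in every round, and the bound on $\sum_{s\in\mathcal T}\|z_s\|^2$ follows from (11). ∎

The next lemma is the central step. Write $\delta_t=u_t-K_\star x_t$.

**Lemma 10.** *On $\mathcal E$,*
$$\sum_{t=1}^T\|\delta_t\|^2\lesssim\tau_0+\sum_{j=1}^N\frac{\|M_{j\tau_0}\|_F^2}{j^2\tau_0}.$$

**Proof.** Put $k_0=1$, and $k_j=\|\hat K_j-K_\star\|_F$ for $1\le j\le N$. By Lemma 9, for $0\le j\le N$,
$$\|\delta_s\|\lesssim k_j\|z_s\|\quad(s\in\mathcal T_j),\qquad \sum_{s\in\mathcal T_j}\|z_s\|^2\lesssim\tau_0.\tag{12}$$

Fix $1\le j\le N$ and $t=j\tau_0$. The vector $e_s=z_s-\Gamma x_s=(0,\delta_s)$ satisfies
$$z_sz_s^\top-\Gamma x_sx_s^\top\Gamma^\top=e_sz_s^\top+\Gamma x_se_s^\top.$$
Hence $V_t=\Gamma X_t\Gamma^\top+Y$, where, by (12) and $\lambda\le\tau_0k_0$,
$$\|Y\|\lesssim\lambda+\sum_{s<t}\|\delta_s\|\|z_s\|\lesssim\tau_0\sum_{i<j}k_i.$$

Let $E=\Delta_t\Gamma$, and let $H$ be the visible component of $\Delta_t$. Since $H\Gamma=E$, equation (9) becomes
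$$\operatorname{Tr}(EX_tE^\top)=\langle M_t^w-\lambda\Theta_\star-\Delta_tY,\ H\rangle.$$
The left side is at least $\frac14\sigma^2t\|E\|_F^2$ by Lemma 9, and $\|H\|_F\lesssim\|E\|_F$ by (3). Thus
$$t\|E\|_F\lesssim\|M_t\|_F+\lambda+\|\Delta_t\|_F\|Y\|.$$
Lemma 6 gives $k_j\lesssim\|E\|_F$, and Lemma 9 gives $\|\Delta_t\|_F\lesssim C_0^{-1/2}$. Dividing by $t$, we obtain
$$k_j\lesssim\frac{\|M_{j\tau_0}\|_F}{j\tau_0}+\frac1j+\frac1{\sqrt{C_0}}\cdot\frac1j\sum_{i<j}k_i.$$

Square, sum over $j$ and apply Hardy's inequality:
$$\sum_{j=0}^Nk_j^2\le C\Bigl(1+\sum_{j=1}^N\frac{\|M_{j\tau_0}\|_F^2}{j^2\tau_0^2}\Bigr)+\frac C{C_0}\sum_{j=0}^Nk_j^2.$$
For $C_0\ge2C$, the last term is absorbed by the left side. The claim follows because $\sum_{t\le T}\|\delta_t\|^2\lesssim\tau_0\sum_{j=0}^Nk_j^2$ by (12). ∎

**Proof of Theorem 2.** Minkowski's inequality gives $\mathbb E[W_t^4]\lesssim1$, so Lemma 7(1) gives $\mathbb E\|z_t\|^4\lesssim x_b^2$. We may therefore take expectations in (7) at $(\Theta_\star,K_\star)$, where $G=0$. Telescoping, with $J_\star=\sigma^2\operatorname{Tr}P_\star$ and $x_1=0$, yields
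$$\mathbb E[R_T]=\sum_{t=1}^T\mathbb E[\delta_t^\top S_\star\delta_t]-\mathbb E[x_{T+1}^\top P_\star x_{T+1}]\le C\sum_{t=1}^T\mathbb E\|\delta_t\|^2.$$

*Failure event.* On every path, $\|\delta_t\|\lesssim\|z_t\|$. Cauchy–Schwarz gives
$$\sum_{t=1}^T\mathbb E\bigl[\mathbf 1_{\mathcal E^c}\|\delta_t\|^2\bigr]\lesssim T\,x_b\,\mathbb P(\mathcal E^c)^{1/2}\le x_b.$$

*Success event.* Fix $\tau_0\le t\le T$. By Lemma 9, there is a constant $C_1\lesssim1$ such that $\sum_{s<t}\|z_s\|^2\le C_1t$ on $\mathcal E$. Let $\chi_s$ be the indicator of $\sum_{i\le s}\|z_i\|^2\le C_1t$. On $\mathcal E$, we have $M_t=\sum_{s<t}\chi_s\xi_{s+1}z_s^\top$. The summands are martingale differences, because $\chi_sz_s$ depends only on $\xi_1,\dots,\xi_s$. Hence
$$\mathbb E\bigl[\mathbf 1_{\mathcal E}\|M_t\|_F^2\bigr]\le d\sigma^2\,\mathbb E\sum_{s<t}\chi_s\|z_s\|^2\le d\sigma^2C_1t.$$
Lemma 10 now gives
$$\mathbb E\Bigl[\mathbf 1_{\mathcal E}\sum_{t=1}^T\|\delta_t\|^2\Bigr]\lesssim\tau_0+\sum_{j=1}^N\frac1j\le\tau_0+\ell.$$
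This includes the case $T<\tau_0$, where $N=0$ and the sum over $j$ is empty.

Adding the two contributions gives $\mathbb E[R_T]\lesssim\tau_0+\ell+x_b\le3\tau_0$. The hidden factor does not depend on $C_0$, so it is at most $C_0/3$ once $c$ is large enough. The logarithmic tuning satisfies (5) and has $\tau_0\le(C_\tau+1)\ell$, which proves the last assertion. ∎
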